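# Compositional Generalization without Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wiedemer, Mayilvahanan, Bethge and Brendel (2023) state that a model with the correct composition function generalizes to all combinations of known components, provided that it fits a training distribution with "sufficient support" and has the correct components at one point. Their proof reconstructs Jacobians and solves a system of partial differential equations. We show that this theorem is false as stated, even for smooth scalar components, the composition $C(u,v)=uv$ and a convex training support. It therefore has no proof at full strength. We give a half-page proof of two corrected versions, based on local injectivity. The first allows every continuously differentiable composition function and guarantees generalization on a set of *reachable* latents. A matching construction shows that this guarantee is optimal. The second keeps the original support condition and the full conclusion on connected latent spaces, for a class of composition functions that includes sums and the sigmoid blend of the original experiments.

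## 1 Introduction

A model that has seen every component of a scene might be expected to handle new combinations of them. Wiedemer et al. [1] made this expectation precise for data of the form $f(z)=C(\varphi_1(z_1),\dots,\varphi_K(z_K))$, where $C$ is known and the functions $\varphi_k$ are learned. Their key idea is to pool several training points that share one component, so that what is hidden at one point can be seen at another.

Pooling has a cost. To read one component off a training point, we must know something about the other components there, and these are also being learned. Suppose that $C$ multiplies two scalars which both vanish on a middle stretch of their domains. A model can double one factor and halve the other beyond that stretch. If the training points lie near the diagonal, none of them exposes the change, yet combinations from opposite ends are predicted wrongly. This example satisfies every hypothesis of Theorem 1 in [1].

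A simpler proof must therefore start from a corrected statement. We contribute the following:

- We disprove the theorem as stated and locate the gap in its proof (Section 3.2).
- We prove two corrected versions with one short argument that never differentiates a component function (Section 3.3 and Appendix A). The first is optimal for general composition functions (Appendix B).
- We show that the corrections cover the orthogonal training design and the sigmoid composition of [1], and that none of the added hypotheses can simply be dropped (Section 4).

## 2 Related Work

**Sufficient support.** The framework, the rank condition, the initial point and the idea of summing $C$ over several training points all come from [1]. We refer throughout to the preprint of July 2023. We know of no other proof of its theorem and of no earlier correction.

**Connected supports.** Connectivity assumptions appear in the work of Lachapelle et al. [2] on additive decoders, Schug et al. [3] on hypernetworks, and Brady et al. [4] on decoders with restricted interactions. Schug et al. also give counterexamples for disconnected supports. Šola et al. [5] extrapolate from axis-aligned data in a distributional regression model. These works study specific function classes. For a general $C$, we find that even a convex support is not enough.

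**Classical ingredients.** The rescaling in our counterexample is the known obstruction to rank-one matrix completion on a disconnected observation graph [6, 7]. Here the zeros of the components cause the disconnection. Our positive argument adapts the open-and-closed proof that lifts through a covering map are unique [8, Proposition 1.34]. Definition 5 resembles the single cancellation axiom of conjoint measurement [9].

## 3 A framework for propagating agreement

We write $[K]=\{1,\dots,K\}$. For a tuple $u$, the tuple $(w,u_{-k})$ is $u$ with slot $k$ replaced by $w$. The Jacobian of $C$ in slot $k$ is $\partial_kC$. Latents lie in $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_K$ with $\mathcal Z_k\subseteq\mathbb R^D$, and topological notions for latents are relative to these spaces. The training and test distributions are $P$ and $Q$. We put $S=\operatorname{supp}P$ and write $f\equiv_P\hat f$ if $f=\hat f$ on $S$.

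### 3.1 Compositionality

**Definition 1 (Shared composition, after [1]).** The ground truth $f$ and the model $\hat f$ *share the composition function* $C:\mathcal U_1\times\dots\times\mathcal U_K\to\mathbb R^N$ if
$$f=C\circ\varphi,\qquad \hat f=C\circ\hat\varphi .$$
Here each $\mathcal U_k\subseteq\mathbb R^{M_k}$ is open, $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_K(z_K))$ with $\varphi_k:\mathcal Z_k\to\mathcal U_k$, and likewise for $\hat\varphi$.

The support condition of [1] has a geometric part and a rank part, which we name separately.

**Definition 2 (Probes and witnesses).** A *probe* for slot $k$ at $a\in\mathcal Z_k$ is a finite nonempty set $W\subseteq S$ such that every $p\in W$ satisfies $p_k=a$, and $(b,p_{-k})\in S$ for all $b\in\mathcal Z_k$ near $a$. The probe is a *witness* if
$$\operatorname{rank}\sum_{p\in W}\partial_kC(\varphi(p))=M_k. \tag{1}$$

**Definition 3 (Sufficient support, after [1]).** $P$ has *sufficient support* if there is a witness for every slot $k$ at every $a\in\mathcal Z_k$.

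The proof in [1] treats the support as an open region, which places the points of $W$ in the interior of $S$. Such points can be moved in every slot, so Definition 3 asks for less. Our counterexamples meet the stronger requirement. (If the closed set $S$ itself had to be open, a connected $\mathcal Z$ would equal $S$ and there would be nothing to prove.)

### 3.2 Compositional generalization can fail

Theorem 1 of [1] asserts that $f\equiv_P\hat f$ implies $f\equiv_Q\hat f$ whenever $f$ and $\hat f$ share $C$ and the following hold:

- **(A1)** $C$, $\varphi_k$ and $\hat\varphi_k$ are differentiable, and $C$ is Lipschitz.
- **(A2)** The marginals of $P$ and $Q$ have the same support in every slot.
- **(A3)** $P$ has sufficient support, with witnesses in the interior of $S$.
- **(A4)** $\varphi(p^0)=\hat\varphi(p^0)$ for some $p^0\in S$.

**Proposition 1.** *This assertion is false. It fails even when all functions are smooth, $S$ is convex, and (A3) holds for both $\varphi$ and $\hat\varphi$.*

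*Proof.* Let $\mathcal Z=(-3,3)^2$. Let $Q$ be uniform on $\mathcal Z$ and $P$ uniform on the band $|z_1-z_2|<2$. Put $h(t)=e^{-1/(t-1)}$ for $t>1$ and $h(t)=0$ otherwise. Take $C(u,v)=uv$ on $(-1,3)^2$ and
$$\varphi_1(t)=\varphi_2(t)=h(-t)+h(t),\qquad \hat\varphi_1(t)=h(-t)+2h(t),\qquad \hat\varphi_2(t)=h(-t)+\tfrac12h(t).$$
Then (A1) and (A2) hold, and (A4) holds at $p^0=(-2,-2)$.

For (A3), let $a'=\max(a,\frac32)$ if $a\ge0$, and $a'=\min(a,-\frac32)$ if $a<0$. The points $(a,a')$ and $(a',a)$ lie in the open band. All four component functions are positive at $a'$. Hence these points are one-element witnesses at $a$ for slots 1 and 2 respectively, for both $\varphi$ and $\hat\varphi$.

Finally,
$$\hat f(z)-f(z)=h(z_1)h(-z_2)-\tfrac12h(-z_1)h(z_2).$$
This is nonzero exactly when one coordinate exceeds $1$ and the other is below $-1$. That region misses $S$ and has $Q$-probability $2/9$. ∎

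The gap lies in Steps 3 and 4 of the proof in [1]. They solve
$$\sum_{p\in W}\frac{\partial f}{\partial z_k}(p)=\Big[\sum_{p\in W}\partial_kC(\varphi(p))\Big]\frac{\partial\varphi_k}{\partial z_k}(z_k)$$
for the last factor and treat the result as an equation of the form $\partial_i\varphi(z)=a_i(z,\varphi(z))$. But the bracket depends on the other components *at the points of $W$*, which $\varphi(z)$ does not determine. In the example, every witness for slot 1 at $z_1=1$ contains a point with $z_2>1$, where $\hat\varphi_2=\varphi_2/2$. So $\varphi_1$ and $\hat\varphi_1$ solve different equations, and uniqueness for differential equations does not apply.

### 3.3 Sufficient conditions for compositional generalization

The additive case suggests a shorter route. If $C(u,v)=u+v$, the errors $e_k=\hat\varphi_k-\varphi_k$ satisfy $e_1(z_1)+e_2(z_2)=0$ on $S$. Moving $z_1$ while holding $z_2$ fixed shows that $e_1$ is locally constant. On a connected domain it therefore vanishes as soon as it vanishes at one point.

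For general $C$ we can still move one slot at a time, provided that the fixed slots act in the same way in both models. This is certainly so where they are already known to be correct. Agreement thus spreads from $p^0$ through witnesses that lie in the known region. The next definition describes where this process can stop.

**Definition 4 (Reachable latents).** Fix $p^0\in S$ and a family $\mathcal W$ of probes, each labelled with its slot. A product $B=B_1\times\dots\times B_K$ of closed sets $B_k\subseteq\mathcal Z_k$ is a *stable box* if $p^0\in B$ and, for every $W\in\mathcal W$ that probes slot $k$ at $a$,
$$W\subseteq B\ \Longrightarrow\ a\in\operatorname{int}B_k .$$
The *reachable set* $R$ is the intersection of all stable boxes. Note that $\mathcal Z$ itself is stable.

Alternatively, $C$ may ensure that errors in the fixed slots are harmless.

**Definition 5 (Cancellative composition).** $C$ is *cancellative* if the following holds for every $k\in[K]$. Whenever $u$ and $\hat u$ agree in slots $1,\dots,k$ and $C(u)=C(\hat u)$, we have $C(w,u_{-k})=C(w,\hat u_{-k})$ for all $w\in\mathcal U_k$.

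For two slots, it suffices that $C(u,\cdot)$ be injective for each $u$.

**Theorem 1.** *Let $f$ and $\hat f$ share a continuously differentiable composition function $C$, and let $\varphi,\hat\varphi$ be continuous. Suppose that $f\equiv_P\hat f$ and that $\varphi(p^0)=\hat\varphi(p^0)$ for some $p^0\in S$.*

*(a) For any family $\mathcal W$ of witnesses, $\varphi=\hat\varphi$ on $R$. Hence $f\equiv_Q\hat f$ whenever $\operatorname{supp}Q\subseteq S\cup R$.*

*(b) If $P$ has sufficient support, each $\mathcal Z_k$ is connected and $C$ is cancellative, then $\varphi=\hat\varphi$ on $\mathcal Z$. Hence $f\equiv_Q\hat f$ for every $Q$.*

The proof is in Appendix A. It uses the rank condition only to see that a sum of copies of $C$ is locally injective.

Assumption (A2) is absent because Definition 3 already covers all of $\mathcal Z_k$. If witnesses are given only on the marginal supports of $P$, take those supports as the spaces $\mathcal Z_k$. Then (A2) ensures that $\operatorname{supp}Q\subseteq\mathcal Z$.

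The restriction to $S\cup R$ in part (a) cannot be relaxed.

**Theorem 2.** *Let $\mathcal Z$ be bounded. Fix $P$, a point $p^0\in S$ and any family $\mathcal W$ of probes. For every $q\in\mathcal Z\setminus(S\cup R)$ there are a smooth Lipschitz $C$ and smooth $\varphi,\hat\varphi$ such that every probe in $\mathcal W$ is a witness, $\varphi(p^0)=\hat\varphi(p^0)$ and $f\equiv_P\hat f$, but $f(q)\ne\hat f(q)$.*

The construction is in Appendix B. To compare with [1], fix $P$, $Q$, $p^0$ and the finite sets named in its sufficient support condition, and let $\mathcal W$ consist of these sets. On a bounded latent space, the conclusion of [1] holds for all admissible models with continuously differentiable $C$ **if and only if** $\operatorname{supp}Q\subseteq S\cup R$.

## 4 Examples

**Sums and soft occlusion.** The composition
$$C(u,v)=\sigma(u)\,u+\sigma(-u)\,v$$
used in the main experiments of [1] acts pixelwise, with $\sigma$ the sigmoid. It is injective in $v$ because $\sigma>0$, so it is cancellative. So are sums and front-to-back stacks of any number of such blends (Appendix C). For these compositions, Theorem 1(b) gives the full conclusion of [1] from its own support and initial point conditions, on any connected latent space.

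**Orthogonal support.** Let the $\mathcal Z_k$ be connected. Suppose that for every $k$ and $a$, the family $\mathcal W$ contains a witness for slot $k$ at $a$ whose points satisfy $p_j=p^0_j$ for all $j>k$. Then $R=\mathcal Z$, with no cancellation assumption on $C$.

To see this, let $B$ be stable and assume inductively that $B_j=\mathcal Z_j$ for $j<k$. For $a\in B_k$, the given witness lies in $B$, so $a\in\operatorname{int}B_k$. Thus $B_k$ is open, closed and nonempty, and it equals $\mathcal Z_k$.

This covers the two-plane design of [1],
$$S=\{z_2=p_2^0\}\cup\{z_1=c\}\cup\{z_1=c'\},$$
whenever the probes $\{(z_1,p_2^0)\}$ and $\{(c,z_2),(c',z_2)\}$ satisfy (1). The individual Jacobians in slot 2 may be singular, as under full occlusion, and $S$ may have empty interior.

**Diagonal support.** Let $\Gamma\subseteq S$ be a connected set that contains $p^0$ and projects onto every $\mathcal Z_k$. Suppose that for each $p\in\Gamma$ and each slot, $\{p\}$ is a witness in $\mathcal W$. Then again $R=\mathcal Z$. Indeed, for a stable box $B$, the set $B\cap\Gamma$ is nonempty, closed in $\Gamma$, and open in $\Gamma$ by stability. Hence $\Gamma\subseteq B$, and so $B=\mathcal Z$.

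**Violating conditions.** Compared with [1], Theorem 1 drops the differentiability of the components and the Lipschitz condition. None of the hypotheses it adds can be omitted.

- *Reachability or cancellation.* Proposition 1 violates only these. There $(-3,1]^2$ is a stable box, even for the family of all witnesses.
- *Connectedness in (b).* Take $I=(0,1)$, $J=(2,3)$ and $\mathcal Z_1=\mathcal Z_2=I\cup J$. Let $P$ be uniform on $I^2\cup J^2$, and put $C(u,v)=u+v$, $\varphi=0$, $\hat\varphi_1=\mathbf 1_J$ and $\hat\varphi_2=-\mathbf 1_J$. All other hypotheses hold with $p^0\in I^2$, but $\hat f-f=1$ on $J\times I$.
- *Continuity of the Jacobian of $C$.* Both parts fail if $C$ is only differentiable and Lipschitz (Appendix C).

## 5 Discussion

**What is simpler.** The proof in [1] passes through reconstructed Jacobians, a pseudoinverse, a system of partial differential equations and its reduction to ordinary ones. Appendix A compares function values, and its only analytic input is the mean value inequality.

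**What is optimal.** Theorem 2 concerns guarantees that depend only on the support, the initial point and the designated witnesses. A particular $C$ can give more, as Theorem 1(b) shows. We do not characterize all composition functions for which the original assertion holds.

**Remaining assumptions.** Like [1], we assume known latents, a known composition function, an exact fit and a correct initial point. Our results do not bear on the empirical findings of that paper.

## 6 Conclusion

Sufficient support and one correct point do not guarantee compositional generalization, because a witness may rely on components that have not yet been identified. Agreement does spread through witnesses whose other slots are correct, or whose errors cancel. This gives a short proof of the corrected theorem and determines exactly how far the general guarantee extends.

## References

[1] T. Wiedemer, P. Mayilvahanan, M. Bethge and W. Brendel. Compositional generalization from first principles. arXiv:2307.05596, July 2023. Also in NeurIPS 2023.

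[2] S. Lachapelle, D. Mahajan, I. Mitliagkas and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. NeurIPS 2023. arXiv:2307.02598.

[3] S. Schug, S. Kobayashi, Y. Akram, M. Wołczyk, A. Proca, J. von Oswald, R. Pascanu, J. Sacramento and A. Steger. Discovering modular solutions that generalize compositionally. ICLR 2024. arXiv:2312.15001.

[4] J. Brady et al. Interaction asymmetry: A general principle for learning composable abstractions. arXiv:2411.07784, 2024.

[5] M. Šola, X. Shen and P. Bühlmann. Distributional extrapolation for interactions. arXiv:2608.19849, 2026.

[6] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. arXiv:0805.4471, 2008.

[7] F. Király and R. Tomioka. A combinatorial algebraic approach for the identifiability of low-rank matrix completion. arXiv:1206.6470, 2012.

[8] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

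[9] D. H. Krantz, R. D. Luce, P. Suppes and A. Tversky. *Foundations of Measurement*, Volume I. Academic Press, 1971.

[10] J. M. Lee. *Introduction to Smooth Manifolds*, second edition. Springer, 2013.

## A Proof of Theorem 1

**Setup.** Let $A_k=\{a\in\mathcal Z_k:\varphi_k(a)=\hat\varphi_k(a)\}$ and $A=A_1\times\dots\times A_K$. Each $A_k$ is closed and contains $p_k^0$. On $A$ we have $f=\hat f$.

*Step 1.* Let $W$ be a witness for slot $k$ at $a\in A_k$, and suppose that
$$C(w,\hat\varphi(p)_{-k})=C(w,\varphi(p)_{-k})\qquad\text{for all }p\in W,\ w\in\mathcal U_k. \tag{2}$$
We show that $a\in\operatorname{int}A_k$. Put
$$G(w)=\sum_{p\in W}C(w,\varphi(p)_{-k}).$$
By (1), the Jacobian $J$ of $G$ at $\varphi_k(a)$ satisfies $|Jv|\ge2c|v|$ for some $c>0$ and all $v$. Choose an open ball $V\subseteq\mathcal U_k$ around $\varphi_k(a)$ on which $\|DG-J\|\le c$. The mean value inequality for $G-J$ gives $|G(w)-G(w')|\ge c|w-w'|$ on $V$, so $G$ is injective there.

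For $b$ near $a$, both $\varphi_k(b)$ and $\hat\varphi_k(b)$ lie in $V$, and all points $(b,p_{-k})$ with $p\in W$ lie in $S$. Therefore
$$G(\varphi_k(b))=\sum_{p\in W}f(b,p_{-k})=\sum_{p\in W}\hat f(b,p_{-k})=G(\hat\varphi_k(b)),$$
where the last equality is (2). By injectivity, $b\in A_k$.

*Step 2.* For part (a), let $W\in\mathcal W$ be a witness for slot $k$ at $a$ with $W\subseteq A$. Then $a\in A_k$, and (2) holds because $\hat\varphi(p)=\varphi(p)$ on $W$. By Step 1, $A$ is a stable box. Hence $R\subseteq A$.

*Step 3.* For part (b), assume inductively that $A_j=\mathcal Z_j$ for all $j<k$. Take $a\in A_k$ and a witness $W$ for slot $k$ at $a$. For $p\in W$, the tuples $\varphi(p)$ and $\hat\varphi(p)$ agree in slots $1,\dots,k$. They have the same image under $C$ because $p\in S$. Cancellation gives (2), so $A_k$ is open by Step 1. As it is also closed and nonempty, $A_k=\mathcal Z_k$. ∎

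## B Proof of Theorem 2

We use the standard fact that every closed subset of $\mathbb R^n$ is the zero set of a smooth nonnegative function [10, Theorem 2.29].

*Step 1.* Choose a stable box $B$ with $q\notin B$. Choose smooth nonnegative functions $g_k,\ell_k$ on $\mathbb R^D$ and $d$ on $\mathbb R^{KD}$ such that, within $\mathcal Z_k$ or $\mathcal Z$,
$$\{g_k=0\}=B_k,\qquad \{\ell_k>0\}=\operatorname{int}B_k,\qquad \{d=0\}=S .$$
Then $g_k\ell_k=0$ on $\mathcal Z_k$. The function $\gamma(z)=\sum_jg_j(z_j)$ vanishes in $\mathcal Z$ exactly on $B$.

Define $\varphi_k(a)=(a,0)$ and $\hat\varphi_k(a)=(a,g_k(a))$. These agree at $p^0_k$ because $p^0\in B$. For slot variables $u_k=(y_k,t_k)\in\mathbb R^{D+1}$, write $y=(y_1,\dots,y_K)$ and $\tau=\sum_jt_j$, and set
$$C(u)=\Big(y,\ \big(t_k\,[\ell_k(y_k)+\gamma(y)-\tau]\big)_{k\in[K]},\ d(y)\,\tau\Big).$$
The ranges of $\varphi$ and $\hat\varphi$ are bounded. Multiplying $C$ by a smooth compactly supported function that equals $1$ near both ranges makes it Lipschitz and changes nothing below.

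*Step 2.* Substitution gives
$$f(z)=(z,0,0),\qquad \hat f(z)=(z,0,d(z)\gamma(z)).$$
So $f$ and $\hat f$ agree exactly on $S\cup B$. In particular, they agree on $S$ and differ at $q$.

*Step 3.* Let $W\in\mathcal W$ probe slot $k$ at $a$. In $\sum_{p\in W}\partial_kC(\varphi(p))$, the rows for the output $y_k$ and for the $k$-th middle output form the square matrix
$$\begin{pmatrix}|W|\,I_D&0\\[2pt]0&|W|\,\ell_k(a)+\sum_{p\in W}\gamma(p)\end{pmatrix}.$$
If $W\subseteq B$, stability gives $\ell_k(a)>0$. Otherwise $\gamma(p)>0$ for some $p\in W$. In both cases the matrix is invertible, so $W$ is a witness. ∎

## C Details about the composition functions

**Layered compositions are cancellative.** Suppose that $C=T_1$, where
$$T_K(u)=F_K(u_K),\qquad T_j(u)=F_j\big(u_j,T_{j+1}(u)\big)\quad(j<K),$$
and $F_j(w,\cdot)$ is injective for all $j<K$ and all $w$. This includes sums and stacked sigmoid blends.

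Let $u$ and $\hat u$ agree in slots $1,\dots,k$, with $C(u)=C(\hat u)$. If $k=K$, then $u=\hat u$. Otherwise injectivity gives $T_j(u)=T_j(\hat u)$ successively for $j=2,\dots,k+1$. Since $C$ depends on the slots after $k$ only through $T_{k+1}$, the outputs remain equal when slot $k$ is replaced by any $w$.

**A differentiable Lipschitz composition is not enough.** Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta(1)=1$ and $\beta=0$ outside $[\frac12,2]$. Put $r(x,y)=x^2\beta(y/x^2)$ for $x\neq0$, and $r(0,y)=0$.

The function $r$ is smooth away from the origin. Since $|r|\le x^2$, it is differentiable at the origin with gradient zero. For $x\ne0$ and $s=y/x^2$,
$$\nabla r=\big(2x\,[\beta(s)-s\beta'(s)],\ \beta'(s)\big).$$
Hence $r$ is Lipschitz on bounded sets, and both $r$ and $\nabla r$ vanish on the line $y=0$.

Take $\mathcal Z$, $P$, $Q$ and $p^0$ from Proposition 1. Let $\chi$ be smooth, with $\chi=1$ on $[-2,\infty)$ and $\chi(-\frac52)=0$. On $\mathcal U_1=(-10,10)^2$ and $\mathcal U_2=(-3,3)$, define
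$$C\big((x,y),v\big)=\big(x,\ y-\chi(v)\,r(x,y),\ v\big).$$
Let $\varphi_1(a)=(a,0)$, $\hat\varphi_1(a)=(a,\max(a,0)^2)$ and $\varphi_2=\hat\varphi_2=\mathrm{Id}$.

Every point of the open band is a one-element witness for both slots. So (A1)–(A4) hold, and $R=\mathcal Z$ by the diagonal criterion of Section 4. Moreover, $C$ is cancellative because its output contains $v$. Nevertheless,
$$\hat f(z)-f(z)=\big(0,\ (1-\chi(z_2))\max(z_1,0)^2,\ 0\big).$$
This vanishes on $S$, where $z_1>0$ forces $z_2>-2$, but not at $z=(1,-\frac52)$.
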